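# The Exact Error Floor of Shallow Neural Network Training with Randomly Masked Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout, multi-sample dropout and Independent Subnet Training (IST) all sample subnetworks, train them separately and merge the results. For wide two-layer ReLU networks, Liao and Kyrillidis proved that this scheme converges linearly up to an error term. Their error term does not vanish with the step size or the width, and their width requirement is cubic in the number of rounds.

We determine the error floor of the same algorithm by matching upper and lower bounds. The result covers every exchangeable mask distribution, any number of local steps, and step sizes up to the inverse of the largest kernel eigenvalue. For dropout the floor is of the order of the step size. When the subnetworks partition the neurons, as in IST, the floor is zero, and a constant step size reaches loss $\tilde O(1/m)$ at width $m$. We also show that a width nearly linear in the number of rounds suffices, and that this dependence is optimal for our conclusion up to logarithms.

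## 1 Introduction

Several training methods never update a whole network at once. Dropout (Srivastava et al., 2014) trains one random subnetwork per step. Multi-sample dropout (Inoue, 2019) averages the updates of several. IST (Yuan et al., 2022) gives disjoint subnetworks to different workers, which take many local steps before they communicate. Liao and Kyrillidis (2022) placed these methods in one framework and proved linear convergence to a neighborhood of zero loss. Their work leaves a basic question open:

> *How much error does random masking really leave, and for how long does the answer remain valid?*

Their main result is as follows. Take $n$ samples in $\mathbb R^d$, initialization scale $\kappa$, and $K$ rounds in each of which $p$ subnetworks take $\tau$ steps. Each subnetwork keeps each neuron independently with probability $\xi$. Let $\theta=1-(1-\xi)^p$, and let $\lambda_0$ be the least eigenvalue of the neural tangent kernel (NTK). Their Theorem 3 assumes

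$$
\eta=O\Big(\frac{\lambda_0}{n\tau\max\{n,p\}}\Big),\qquad m=\Omega\Big(\frac K\delta\max\Big\{\frac{n^4}{\kappa^2\xi\theta\lambda_0^4},\frac{nK^2B_1}{\kappa^2\theta\lambda_0^2},K^2p\Big\}\Big).\tag{1}
$$

With probability $1-\delta$, it bounds the expected loss after $k$ rounds by $(1-\eta\theta\tau\lambda_0/4)^kL_0+B_1$, where

$$
B_1=O\Big(\frac{(1-\xi)^2n^3d}{m\lambda_0^2}+\frac{(\theta-\xi^2)n\kappa^2}{p}+\Big(1-\frac1\tau\Big)^2\theta^2(1-\xi)n\kappa^2\Big).\tag{2}
$$

**Challenges.** Three obstacles stand in the way of a sharp answer.

1. Each subnetwork has an error of constant order at every width. A sharp bound must follow how these errors cancel across subnetworks and rounds.
2. The neurons never stop moving. After about $\sqrt m$ rounds their path length is too large to certify that they are near initialization.
3. ReLU gradients are discontinuous, so a neuron near an activation boundary might turn oscillating noise into steady drift.

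**Contributions.**

- We identify the error floor $B_\star$ and prove linear convergence to it from both sides. For Bernoulli masks it tends to zero as $\eta\tau\to0$ or $p\to\infty$.
- We show that $B_\star=0$ exactly when every neuron belongs to the same number of subnetworks. This includes IST.
- We remove the requirement $\eta\propto1/\tau$, so local steps provably save communication rounds.
- We replace the factor $1/\delta$ in the width by a polylogarithm. We lower the power of $K$ from three to two with explicit polynomial constants, and to one with a data-dependent constant. The power one is optimal.

**Main statement (informal).** *For fixed data and up to $m/\mathrm{polylog}(m)$ rounds, the residual of randomly masked training follows an explicit linear recursion. The recursion is driven only by the average of the subnetworks' sampling errors, and its stationary variance is the error floor.*

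## 2 Related Works

**Convergence of neural network training.** The NTK was introduced by Jacot et al. (2018). We use three standard devices from its finite-width theory: counting neurons near an activation boundary (Du et al., 2019; Song and Yang, 2019), averaged Jacobians (Oymak and Soltanolkotabi, 2020), and comparison with a linear recursion (Arora et al., 2019). These arguments bound a neuron's displacement by its path length. *Under persistent mask noise the path length grows with the horizon, so our long-horizon result needs a different argument.*

**Analysis of dropout.** Mianjy and Arora (2020) give rates for dropout with the logistic loss. Kolomvaki et al. (2026) prove linear convergence up to an error region under Gaussian input masks. Chizat et al. (2025) describe the limits of dropout under mean-field scaling. Describing constant-step noise by an autoregressive process is classical; see Mandt et al. (2017), and Clara et al. (2024) and Li et al. (2024) for dropout in linear regression. *We prove such a description for a finite ReLU network with local steps and aggregation.*

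**Subnetwork and distributed training.** The closest work is Liao and Kyrillidis (2022). The algorithm, the masked NTK, and the observation that disjoint subnetworks average to the whole network are theirs. Mohtashami et al. (2022) treat masked training of smooth objectives. Shulgin and Richtárik (2023) characterize an irreducible bias of IST on quadratics with one local step. *We are not aware of an earlier two-sided bound for the network model studied here.*

**Boundedness of perceptron-type iterations.** Our Lemma 5 is proved by induction on dimension, in the spirit of the perceptron boundedness theorem (Block and Levin, 1970; see also Amaldi and Hauser, 2005). *Our hypothesis is different: updates may have either sign, and their driving signal has bounded partial sums.*

## 3 Training with Randomly Masked Neurons

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma$ for the entrywise ReLU. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, the labels are $y\in\mathbb R^n$, and $D(w)=\operatorname{diag}(\mathbb I\{x_i^\top w\ge0\})$.

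**Assumption 1.** The $x_i$ are unit vectors, and no two are parallel.

The weights $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ and uniform signs $a_r$, $r\in[m]$, are independent. The signs are not trained. The mask $m^l_{k,r}\in\{0,1\}$ indicates whether neuron $r$ belongs to subnetwork $l\in[p]$ in round $k$.

**Assumption 2.** The vectors $(m^1_{k,r},\dots,m^p_{k,r})$ are i.i.d. over $(k,r)$ and independent of the initialization. Their coordinates are exchangeable with mean $\xi\in(0,1)$.

Define

$$
N_{k,r}=\sum_lm^l_{k,r},\qquad c^l_{k,r}=\frac{m^l_{k,r}}{\max\{N_{k,r},1\}},\qquad\theta=\mathbb P(N_{k,r}\ge1),\qquad\nu=\operatorname{Var}(N_{k,r}/p).
$$

Then $\mathbb Ec^l_{k,r}=\theta/p$, $\xi\le\theta\le p\xi$ and $\nu\le\xi(1-\xi)$. *Bernoulli masks* have independent coordinates, so $\nu=\xi(1-\xi)/p$. *Categorical masks* put each neuron in one uniformly chosen subnetwork, so $\xi=1/p$, $\theta=1$ and $\nu=0$.

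**Algorithm 1** (Liao and Kyrillidis, 2022). In round $k$, set $w^l_{k,0,r}=w_{k,r}$. The residual of subnetwork $l$ after $t$ local steps is

$$
e^l_{k,t}=\frac1{\sqrt m}\sum_ra_rm^l_{k,r}\sigma(Xw^l_{k,t,r})-y .
$$

The local steps $t=0,\dots,\tau-1$ and the aggregation are

$$
w^l_{k,t+1,r}=w^l_{k,t,r}-\frac{\eta a_rm^l_{k,r}}{\sqrt m}X^\top D(w^l_{k,t,r})e^l_{k,t},\qquad w_{k+1,r}=w_{k,r}+\sum_lc^l_{k,r}(w^l_{k,\tau,r}-w_{k,r}).
$$

The whole network has residual and loss

$$
e_k=\frac{\xi}{\sqrt m}\sum_ra_r\sigma(Xw_{k,r})-y,\qquad L_k=\|e_k\|^2.
$$

Let $\mathcal F_k$ be generated by the initialization and the masks of rounds before $k$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation given $\mathcal F_0$.

## 4 Convergence on Two-Layer ReLU Networks

**Kernels.** For $w\sim\mathcal N(0,I)$, let

$$
H=\xi\,\mathbb E[D(w)XX^\top D(w)],\qquad\Sigma=\mathbb E[\sigma(Xw)\sigma(Xw)^\top].
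$$

Note that $\operatorname{tr}\Sigma=n/2$. Let $\lambda_0$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$. Assumption 1 implies $\lambda_0>0$ (Du et al., 2019, Theorem 3.1).

Let $\Lambda\in[1,n]$ be the spectral norm of the matrix $(|x_i^\top x_j|)_{ij}$, and put $\chi=\xi\Lambda/\lambda_0$. Entrywise comparison gives $\|X\|^2\le\Lambda$ and $\lambda_{\max}/\lambda_0\le\chi$.

For $0<\eta\le1/\lambda_{\max}$, define

$$
A=\theta\big(I-(I-\eta H)^\tau\big),\qquad\alpha=\theta\big(1-(1-\eta\lambda_0)^\tau\big),
$$

so that $\alpha I\preceq A\preceq I$. The error floor is

$$
\boxed{B_\star=\nu\kappa^2\operatorname{tr}\big[A(2I-A)^{-1}\Sigma\big].}
$$

It arises from the following linear process, which uses the same masks as the algorithm:

$$
g_0=0,\qquad g_{k+1}=(I-A)g_k-\frac{A}{\sqrt m}\sum_ra_r\Big(\frac{N_{k,r}}p-\xi\Big)\sigma(Xw_{0,r}).
$$

### 4.1 Generic Convergence Result under Exchangeable Masks

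**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $K,\tau\ge1$, $0<\eta\le1/\lambda_{\max}$ and $\varepsilon,\delta\in(0,1]$. Put $\iota=\log(3mnpK/\delta)$ and $s=\kappa\sqrt{\xi(1-\xi)n}$. Suppose that either*

$$
m\ge\frac{C\iota^6\chi^2}{\varepsilon^2}\Big(\frac p\theta+\frac1{1-\xi}+\frac{\Lambda}{\theta^2\lambda_0^2}\Big[\frac{\|y\|^2}{\kappa^2}+n+\xi(1-\xi)n(\alpha K)^2\Big]\Big)\tag{W1}
$$

*or*

$$
m\ge C_*\,\iota^7K/\varepsilon^2.\tag{W2}
$$

*Here $C$ is a sufficiently large absolute constant, and $C_*$ is a sufficiently large constant depending only on $X,\|y\|,\kappa,p,\xi$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties.*

*(a) On $\mathcal E$, for all $k\le K$,*

$$
\|e_k-(I-A)^ke_0-g_k\|\le\varepsilon\big((1-\alpha/2)^k\|e_0\|+s\big).
$$

*(b) With probability at least $1-\delta$ over the initialization, $\mathbb P_0(\mathcal E)\ge1-\delta$ and, for all $k\le K$,*

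$$
\Big|\sqrt{\mathbb E_0[L_k\mathbb I_{\mathcal E}]}-\sqrt{B_\star}\Big|\le(1-\alpha/2)^k\big(2\sqrt{L_0}+\sqrt{B_\star}\big)+\varepsilon s.
$$

Condition (W1) suits runs that stop soon after convergence, where $\alpha K$ is logarithmic. For bounded labels, $\kappa\le1$, $p\le n$ and $1-\xi\ge1/n$, it then holds at width $\tilde O(n^4/(\varepsilon^2\kappa^2\lambda_0^4))$. Condition (W2) suits long runs. Our bound on $C_*$ is exponential in the rank of $X$.

**Remark (comparison with (1) and (2)).** Take bounded labels, $\kappa\le1$ and $1-\xi\ge1/n$. The earlier bound contracts by a constant factor only when $K\gtrsim n\max\{n,p\}/(\theta\lambda_0^2)$. In that range, use the step size in (1) and choose $\varepsilon^2=\theta/(p\xi)$. Since $\alpha\le\theta\eta\tau\lambda_0$, the right side of (W1) is

$$
\tilde O\big(Kn^4/(\kappa^2\lambda_0^4)+pK^2\big).
$$

So (1) implies (W1) up to logarithms. Moreover $\alpha\ge\theta\eta\tau\lambda_0/2$ and $B_\star+\varepsilon^2s^2\le2(\theta-\xi^2)n\kappa^2/p$. This choice of $\varepsilon$ already gives the earlier rate with the first and third terms of (2) removed, and smaller $\varepsilon$ gives the exact floor. The earlier proof also restricts the masks to a high-probability event; the indicator in (b) makes our restriction explicit.

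The proof is in Appendices A to C. It has three steps.

1. While most neurons are near initialization, one round maps $e_k$ to $e_k-A\cdot\frac1p\sum_le^l_{k,0}$, up to a small multiple of $\alpha$. Only the average sampling error survives.
2. Under (W1), path lengths are short enough to keep every neuron near initialization.
3. Under (W2), we bound a neuron's displacement by the *partial sums* of the residuals it sees, however often it crosses activation boundaries. Bessel's inequality controls the correlation between those residuals and the neuron's own mask.

**Dropout and multi-sample dropout.** The next statement follows from $A/2\preceq A(2I-A)^{-1}\preceq A$.

**Corollary 1.** *For Bernoulli masks and $\tau=1$,*

$$
\frac12\le\frac{B_\star}{\eta\,\theta\,\xi(1-\xi)\kappa^2\operatorname{tr}(H\Sigma)/p}\le1 .
$$

*For Bernoulli masks and any $\tau$,*

$$
B_\star\le\frac{\theta\xi(1-\xi)n\kappa^2}{2p}\min\{1,\eta\tau\lambda_{\max}\}.
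$$

Thus the floor is $O(1/p)$ even with local steps, whereas the last term of (2) does not decay with $p$.

### 4.2 Vanishing Floor for Categorical Masks

Since $A\succ0$ and $\Sigma\ne0$, we have $B_\star=0$ exactly when $N_{k,r}$ is constant. In that case $g_k=0$, and Theorem 1(a) gives a pathwise bound.

**Corollary 2.** *For categorical masks with $p\ge2$, under the hypotheses of Theorem 1, with probability at least $1-\delta$,*

$$
L_k\le8(1-\alpha/2)^{2k}L_0+2\varepsilon^2\kappa^2n/p\qquad\text{for all }k\le K.
$$

*If $\tau\ge1/(\eta\lambda_0)$, the first term is at most $8\cdot2^{-k}L_0$.*

Fix the data, $\kappa,p,\eta,\tau$ and $\delta$, and take $K=\lceil\alpha^{-1}\log m\rceil$. Then (W1) allows $\varepsilon^2=\tilde O(1/m)$, so $L_K=\tilde O(1/m)$.

For the same masks, Theorem 4 of Liao and Kyrillidis (2022) takes $\kappa=\sqrt{n\lambda_{\max}}/\lambda_0$ and has error term $O(\tau n\kappa^2\lambda_{\max}/\lambda_0^2)$ at every width. Corollary 2 applies to that $\kappa$ as well.

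### 4.3 Limits on the Number of Rounds

The power of $K$ in (W2) cannot be lowered.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $y=0$, $\tau=1$, $0<\eta\le1/(2\xi\Lambda)$ and $m\ge1/\xi$. Then*

$$
\sum_{k\ge0}\mathbb EL_k\le\frac{\xi\kappa^2md}{\eta\theta}.
$$

*Consequently, if $\nu>0$, $\delta\le1/2$ and $\varepsilon s\le\sqrt{B_\star}/4$, the conclusion of Theorem 1(b) forces $K=O(m)$, with the other parameters fixed.*

One might still hope that the upper bound alone holds for all time. It does not.

**Theorem 3.** *Consider dropout ($p=\tau=1$) with $\xi<1/2$ on a single sample with label $1$. For every $m$, every $\kappa$ and every $\eta\in(0,1]$, almost surely*

$$
\liminf_{k\to\infty}L_k\ge(1-2\xi)^2.
$$

In this example $B_\star$ and $s$ tend to zero with $\kappa$, so no fixed width keeps the loss near the floor forever. Both theorems are proved in Appendix D.

## 5 Conclusion

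In the lazy regime, the error floor of randomly masked training is $\nu\kappa^2\operatorname{tr}[A(2I-A)^{-1}\Sigma]$. It is caused by variation in the number of subnetworks that contain a neuron, and it describes training for a number of rounds nearly linear in the width. We leave three questions open: whether $C_*$ can be made polynomial, whether the rate $\tilde O(1/m)$ for categorical masks is sharp, and how long the upper bound alone survives beyond order $m$ rounds.

## Appendix A. Preliminaries and Definitions

Let $C_0\ge1$ be an absolute constant, fixed in Lemma 1. Set

$$
v=\xi(1-\xi),\quad q=\frac p\theta,\quad T=\frac{\alpha}{\theta\lambda_0}\le\frac1{\lambda_0},\quad Z=C_0s\sqrt\iota,\quad\omega=\frac{\varepsilon}{51C_0\iota^{3/2}},\quad\gamma=\frac\omega{6\chi},
$$

$$
\bar e=\|y\|+9\kappa\sqrt{n\iota},\qquad\Gamma=\bar e+8Z\iota,\qquad F=2\Gamma/\lambda_0,\qquad M=28F\sqrt{nK\iota}.
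$$

In this appendix and the next we assume, for a large absolute constant $C_1$, that

$$
m\ge C_1q\iota/\gamma^2,\qquad mv\ge\iota^2,\qquad2T\Gamma\sqrt{\Lambda/m}\le\gamma\kappa/2.\tag{3}
$$

Appendix C checks (3) under each width condition.

**The induction hypothesis.** Let

$$
R_{k,r}=\max_{j\le k}\|w_{j,r}-w_{0,r}\|,\qquad O_k=\{r:R_{k,r}>\gamma\kappa/2\}.
$$

We allow a few neurons to move far, and ask only that

$$
\frac1m\sum_{r\in O_k}R_{k,r}^2\le\frac{v\gamma^3\kappa^2}{4q}.\tag{$\mathcal H_k$}
$$

This condition is $\mathcal F_k$-measurable and holds for $k=0$. It implies $\mathcal H_j$ for all $j\le k$, and it implies $|O_k|\le\gamma m/q$.

**Sampling errors.** Define

$$
\zeta^l_k=\frac1{\sqrt m}\sum_ra_r(m^l_{k,r}-\xi)\sigma(Xw_{k,r}),
$$

so that $e^l_{k,0}=e_k+\zeta^l_k$. Let $\tilde\zeta^l_k$ be the same sum with $w_{0,r}$ in place of $w_{k,r}$. Then $g_{k+1}=(I-A)g_k-A\frac1p\sum_l\tilde\zeta^l_k$.

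We also use

$$
\psi^l_k=\eta\sum_{t<\tau}e^l_{k,t},\qquad Y_{k,r}=\sum_l\Big(c^l_{k,r}-\frac\theta p\Big)\psi^l_k\,\mathbb I\{\|\psi^l_k\|\le F\},\qquad\mu_{k,r}=\mathbb E[Y_{k,r}\mid\mathcal F_k],
$$

$$
Q=A(2I-A)^{-1},\qquad\hat\Sigma=\frac1{m\kappa^2}\sum_r\sigma(Xw_{0,r})\sigma(Xw_{0,r})^\top.
$$

A *weight family* $(\beta_r)_{r\le m}$ is one of $\beta_r=1$, $\beta_r=m^l_{k,r}/\xi$ or $\beta_r=qc^l_{k,r}$, for some $k<K$ and $l\le p$. In each case the $\beta_r$ are i.i.d., independent of the initialization, have mean one and lie in $[0,q]$.

**Lemma 1.** *The following statements hold together on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-12\iota}$.*

*(E1) For all $i,r$, $|x_i^\top w_{0,r}|\le7\kappa\sqrt\iota$ and $\frac1m\sum_{r'}(x_i^\top w_{0,r'})^2\le2\kappa^2$. Also $\|e_0\|\le\bar e$ and $|\operatorname{tr}(Q\hat\Sigma)-\operatorname{tr}(Q\Sigma)|\le\omega\operatorname{tr}(Q\Sigma)$.*

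*(E2) For every weight family and all $i,j$, the average $\frac1m\sum_r\beta_rD(w_{0,r})_{ii}D(w_{0,r})_{jj}$ is within $\gamma$ of its mean, and $\frac1m\sum_r\beta_r\mathbb I\{|x_i^\top w_{0,r}|\le\gamma\kappa\}\le2\gamma$.*

*(E3) For all $k<K$ and $l$, $\|\tilde\zeta^l_k\|\le Z$. If $\mathcal H_k$ holds, then also $\|\zeta^l_k-\tilde\zeta^l_k\|\le\omega Z$.*

*(E4) For all $k\le K$ and $r$, $\|\sum_{j<k}(Y_{j,r}-\mu_{j,r})\|\le M$.*

*Proof.* We use at most $e^{3\iota}$ scalar estimates, each failing with probability at most $2e^{-20\iota}$. At that confidence, Bernstein's inequality bounds a sum of independent centered variables, with total variance $V$ and each bounded by $b$, by $O(\sqrt{V\iota}+b\iota)$.

(E1) The first two claims are Gaussian and chi-square tail bounds. Given the second, the third is Hoeffding's inequality for the signs $a_r$.

For the fourth, $\operatorname{tr}(Q\hat\Sigma)$ is an average of i.i.d. variables with sub-exponential norm $O(n\|Q\|)$ and mean $\operatorname{tr}(Q\Sigma)\ge n\alpha/4$. Concavity of $\lambda\mapsto1-(1-\eta\lambda)^\tau$ on $[0,1/\eta]$ gives $\|Q\|\le\|A\|\le\alpha\chi$. By the sub-exponential Bernstein inequality, the relative error is $O(\chi\sqrt{\iota/m})$. This is at most $\omega$ by (3).

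(E2) The summands lie in $[0,q]$ and have variance at most $q$. Also $\mathbb P(|x_i^\top w_{0,r}|\le\gamma\kappa)\le\gamma$. Apply Bernstein's inequality and (3).

(E3) Condition on an initialization satisfying (E1). Bernstein's inequality bounds each entry of $\tilde\zeta^l_k$ by $O(\kappa\sqrt{v\iota}+\kappa\iota^{3/2}/\sqrt m)=O(\kappa\sqrt{v\iota})$.

Next condition on $\mathcal F_k$ and suppose $\mathcal H_k$ holds. An entry of $\zeta^l_k-\tilde\zeta^l_k$ has the form $\sum_r(m^l_{k,r}-\xi)\pi_r$, with fixed coefficients $|\pi_r|\le R_{k,r}/\sqrt m$. The sum over $r\notin O_k$ is $O(\gamma\kappa\sqrt{v\iota})$ by Bernstein's inequality. By Hoeffding's inequality and $\mathcal H_k$, the sum over $O_k$ is

$$
O\Big(\big(\iota\textstyle\sum_{r\in O_k}\pi_r^2\big)^{1/2}\Big)=O(\gamma\kappa\sqrt{v\iota}).
$$

All implied constants are absolute and $\gamma\le\omega$, so a large $C_0$ gives both claims.

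(E4) We have $\|Y_{j,r}\|\le2F$. Apply Azuma's inequality to each coordinate. ∎

**Lemma 2.** *Assume $\mathcal E$ and $\mathcal H_k$. Let $D_r,D_r'$ be diagonal matrices with entries in $[0,1]$. Suppose their $i$th entries equal $D(w_{0,r})_{ii}$ whenever $r\notin O_k$ and $|x_i^\top w_{0,r}|>\gamma\kappa$. Then, for every weight family,*

$$
\Big\|\frac\xi m\sum_r\beta_rD_rXX^\top D_r'-H\Big\|\le\omega\lambda_0.
$$

*Proof.* By (E2) and $|O_k|\le\gamma m/q$, entry $(i,j)$ of the difference has absolute value at most $\xi|x_i^\top x_j|(\gamma+2\gamma+2\gamma+\gamma)$. The spectral norm is therefore at most $6\gamma\xi\Lambda=\omega\lambda_0$. ∎

## Appendix B. Lemmas for Theorem 1

**Lemma 3 (one round).** *Let $k<K$. Assume $\mathcal E$, $\mathcal H_k$ and $\Gamma_k:=\max_l\|e^l_{k,0}\|\le\Gamma$. Then $\eta\sum_{t<\tau}\|e^l_{k,t}\|\le2T\Gamma_k$ for every $l$. The weights $w^l_{k,t,r}$ and $w_{k+1,r}$ are within*

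$$
\rho_k:=2T\Gamma_k\sqrt{\Lambda/m}\le\gamma\kappa/2
$$

*of $w_{k,r}$. Moreover,*

$$
e_{k+1}=(I-A)e_k-A\,\frac1p\sum_l\zeta^l_k+\Delta_k,\qquad\|\Delta_k\|\le6\omega\alpha\Gamma_k.\tag{4}
$$

*Proof.* For any $w,w'$ we can write $\sigma(Xw')-\sigma(Xw)=\bar DX(w'-w)$, where $\bar D$ is the average of $D$ along the segment from $w$ to $w'$. Hence

$$
e^l_{k,t+1}=(I-\eta H^l_t)e^l_{k,t},\qquad H^l_t=\frac1m\sum_rm^l_{k,r}\bar D^l_{t,r}XX^\top D(w^l_{k,t,r}).
$$

We show $\|H^l_t-H\|\le\omega\lambda_0$ by induction on $t$. If this holds at all earlier steps, then $\|e^l_{k,t'}\|\le(1-\eta\lambda_0/2)^{t'}\Gamma_k$ for $t'\le t$. Also

$$
\eta\sum_{t'<\tau}(1-\eta\lambda_0/2)^{t'}=\frac2{\lambda_0}\big(1-(1-\eta\lambda_0/2)^\tau\big)\le2T.
$$

So the local weights through step $t+1$ are within $\rho_k$ of $w_{k,r}$. For $r\notin O_k$ they are therefore within $\gamma\kappa$ of $w_{0,r}$. Lemma 2 with $\beta_r=m^l_{k,r}/\xi$ completes the induction. The bound on $w_{k+1,r}$ follows from $\sum_lc^l_{k,r}\le1$.

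Let $\bar D_r$ be the average of $D$ along the segment from $w_{k,r}$ to $w_{k+1,r}$. Then

$$
e_{k+1}-e_k=-\frac\theta p\sum_l\eta\sum_{t<\tau}\hat H^l_te^l_{k,t},\qquad\hat H^l_t=\frac\xi m\sum_rqc^l_{k,r}\bar D_rXX^\top D(w^l_{k,t,r}).
$$

Lemma 2 gives $\|\hat H^l_t-H^l_t\|\le2\omega\lambda_0$. Thus $\eta\sum_t\hat H^l_te^l_{k,t}$ is within $4\omega\lambda_0T\Gamma_k$ of $\eta\sum_tH^l_te^l_{k,t}=e^l_{k,0}-e^l_{k,\tau}$. Furthermore,

$$
\|e^l_{k,\tau}-(I-\eta H)^\tau e^l_{k,0}\|=\Big\|\eta\sum_{t<\tau}(I-\eta H)^{\tau-1-t}(H-H^l_t)e^l_{k,t}\Big\|\le2\omega\lambda_0T\Gamma_k.
$$

Since $\theta\lambda_0T=\alpha$ and $e^l_{k,0}=e_k+\zeta^l_k$, equation (4) follows. ∎

**Lemma 4 (many rounds).** *Let $1\le k\le K$, and assume $\mathcal E$ and $\mathcal H_{k-1}$. For $j<k$,*

$$
\Gamma_j\le(1-\alpha/2)^j\|e_0\|+8Z\iota\le\Gamma,\tag{5}
$$

*so Lemma 3 applies to round $j$. For $j\le k$, we have $\|e_j\|\le\Gamma$ and*

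$$
\|e_j-(I-A)^je_0-g_j\|\le12\omega(1-\alpha/2)^j\|e_0\|+49\omega Z\iota.\tag{6}
$$

*Proof.* Define $\hat g_j$ like $g_j$, with $\zeta$ in place of $\tilde\zeta$. Since $a(1-a)^i\le1/(i+1)$ on $[0,1]$, we have $\sum_{i<K}\|A(I-A)^i\|\le\iota$. So (E3) gives $\|\hat g_j\|\le2Z\iota$ and $\|\hat g_j-g_j\|\le\omega Z\iota$ for $j\le k$.

Let $f_j=e_j-\hat g_j$. For $j<k$ we have $\Gamma_j\le\|f_j\|+4Z\iota$. We claim that

$$
\|f_j\|\le(1-\alpha/2)^j\|e_0\|+4Z\iota\qquad(j\le k).
$$

This holds at $j=0$. If it holds at some $j<k$, then (5) holds at $j$, and Lemma 3 gives $f_{j+1}=(I-A)f_j+\Delta_j$. As $\omega\le1/12$,

$$
\|f_{j+1}\|\le(1-\alpha/2)\|f_j\|+2\alpha Z\iota.
$$

This proves the claim, and with it (5) and $\|e_j\|\le\Gamma$. Finally,

$$
\|f_j-(I-A)^je_0\|\le6\omega\alpha\sum_{i<j}(1-\alpha)^{j-1-i}\Gamma_i\le12\omega(1-\alpha/2)^j\|e_0\|+48\omega Z\iota.
$$

Adding the bound on $\|\hat g_j-g_j\|$ gives (6). ∎

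The next lemma is deterministic. It says that a ReLU neuron cannot turn a signal with bounded partial sums into unbounded drift.

For $J\subseteq[n]$, let $P_J$ be the orthogonal projection onto the span of $\{x_i:i\in J\}$. By equivalence of norms, there is $h=h(X)\ge1$ with

$$
\|P_Jw\|\le h\max_{i\in J}|x_i^\top w|
$$

for all nonempty $J$ and all $w$. Put $C_X=(6h)^{\operatorname{rank}X}$.

**Lemma 5 (bounded drift).** *Let $\varrho>0$. For $0\le j<k$, let $\phi_j,z_j\in\mathbb R^n$ and $w_{j+1}=w_j+X^\top\phi_j$. Suppose that:*

1. *$\|w_{j+1}-w_j\|\le\varrho$ for all $j$;*
2. *$\phi_{j,i}=\mathbb I\{x_i^\top w_j>0\}z_{j,i}$ whenever $|x_i^\top w_j|>\varrho$;*
3. *$\|\sum_{j_0\le j<j_1}z_j\|_1\le\varrho$ for all $0\le j_0\le j_1\le k$.*

*Then $\|w_j-w_0\|\le C_X\varrho$ for all $j\le k$.*

*Proof.* Scale so that $\varrho=1$. Let $J[j_0,j_1)$ be the set of $i$ with $|x_i^\top w_j|\le1$ for some $j_0\le j<j_1$. By the rank of this set we mean the dimension of the span of its $x_i$. We prove by induction on $\ell$ that rank at most $\ell$ implies $\|w_{j_1}-w_{j_0}\|\le(6h)^\ell$.

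Write $J=J[j_0,j_1)$. For $i\notin J$, condition 1 shows that the sign of $x_i^\top w_j$ is constant on $[j_0,j_1)$. By condition 2, the sum of $\phi_{j,i}$ over this interval is either zero or the sum of $z_{j,i}$. Condition 3 then gives

$$
\|(I-P_J)(w_{j_1}-w_{j_0})\|\le1.
$$

This settles $\ell=0$. Now let $J$ have rank exactly $\ell\ge1$, and put $b=(6h)^{\ell-1}$.

Let $j'$ be the least index for which $J[j_0,j'+1)$ has rank $\ell$. By induction, $\|w_j-w_{j_0}\|\le b$ for $j_0\le j\le j'$. Hence $|x_i^\top w_{j_0}|\le b+1$ for every $i\in J[j_0,j'+1)$. These $x_i$ span the range of $P_J$, so $\|P_Jw_{j_0}\|\le h(b+1)$.

Let $j''$ be the greatest index for which $J[j'',j_1)$ has rank $\ell$. By induction and condition 1, $\|w_j-w_{j_1}\|\le b+1$ for $j''\le j\le j_1$. The same reasoning gives $\|P_Jw_{j_1}\|\le h(b+2)$.

Altogether, $\|w_{j_1}-w_{j_0}\|\le1+h(2b+3)\le6hb$. ∎

**Lemma 6 (small average bias).** *The quantities $b_r=\sum_{k<K}\|\mu_{k,r}\|$ satisfy $\sum_rb_r^2\le pK^2F^2$ almost surely.*

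*Proof.* Fix $k$ and $l$. Given $\mathcal F_k$, the variables $c^l_{k,r}-\theta/p$, $r\in[m]$, are orthogonal in $L^2$ and have variance at most $1/p$. Bessel's inequality, applied to each coordinate, gives

$$
\sum_r\Big\|\mathbb E\big[(c^l_{k,r}-\theta/p)\,\psi^l_k\,\mathbb I\{\|\psi^l_k\|\le F\}\,\big|\,\mathcal F_k\big]\Big\|^2\le F^2/p.
$$

Minkowski's inequality over $l$ and $k$ yields $(\sum_rb_r^2)^{1/2}\le\sqrt p\,KF$. ∎

## Appendix C. Proof of Theorem 1

Under each width condition we verify (3), and we show that $\mathcal H_{k-1}$ implies $\mathcal H_k$ on $\mathcal E$ for $k\le K$. Part (a) then follows from (6), because $12\omega\le\varepsilon$ and $51\omega Z\iota=\varepsilon s$.

**Inductive step under (W1).** We have $\gamma^{-2}=O(\chi^2\iota^3/\varepsilon^2)$ and $1/v\le q+1/(1-\xi)$. So (W1) gives the first two inequalities of (3). It also gives

$$
\frac{4\sqrt\Lambda}{\theta\lambda_0\sqrt m}\big(\bar e+4\alpha KZ\iota\big)\le\frac{\gamma\kappa}2,\tag{7}
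$$

which implies the third. If $\mathcal H_{k-1}$ holds, then (5) and (7) give

$$
R_{k,r}\le\sum_{j<k}\rho_j\le2T\sqrt{\Lambda/m}\,\big(2\bar e/\alpha+8KZ\iota\big)\le\gamma\kappa/2.
$$

Thus $O_k$ is empty and $\mathcal H_k$ holds.

**Inductive step under (W2).** In this part, $\lesssim$ hides constants depending only on $X,\|y\|,\kappa,p,\xi$. Shrinking $\varepsilon$ by such a constant only changes $C_*$. We may therefore assume

$$
\gamma\le\lambda_0/(48n^2C_X).
$$

We have $\Gamma,F\lesssim\iota^{3/2}$, $M\lesssim\sqrt K\iota^2$ and $\gamma^{-1}\lesssim\iota^{3/2}/\varepsilon$. So (W2) gives

$$
m\ge C'K\iota^4/\gamma^2,\tag{8}
$$

where $C'$ is as large as we wish. In particular (3) holds and $m\ge pK$. Lemma 6 then gives $\frac1m\sum_rb_r\le KF\sqrt{p/m}\le M$.

Assume $\mathcal E$ and $\mathcal H_{k-1}$.

*Step 1: displacement is controlled by partial sums.* For $j\le k$, define

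$$
S_{j,r}=\sum_{j'<j}\sum_lc^l_{j',r}\psi^l_{j'},\qquad\Phi_j=\frac\theta p\sum_{j'<j}\sum_l\psi^l_{j'},\qquad\Phi^*=\max_{j\le k}\|\Phi_j\|.
$$

By Lemmas 3 and 4, $\|\psi^l_j\|\le F$ for $j<k$. The truncation in $Y_{j,r}$ is therefore inactive, and (E4) gives

$$
\|S_{j,r}-\Phi_j\|\le M+b_r.\tag{9}
$$

Apply Lemma 5 to neuron $r$ with

$$
\phi_j=-\frac{\eta a_r}{\sqrt m}\sum_{l,t}c^l_{j,r}D(w^l_{j,t,r})e^l_{j,t},\qquad z_j=-\frac{a_r}{\sqrt m}\sum_lc^l_{j,r}\psi^l_j,\qquad\varrho=2\sqrt{\frac nm}\,(\Phi^*+M+b_r).
$$

Conditions 1 and 2 hold because every weight of round $j$ is within $\rho_j\le F\sqrt{n/m}\le\varrho$ of $w_{j,r}$. Condition 3 follows from (9). Hence

$$
R_{k,r}\le2C_X\sqrt{n/m}\,(\Phi^*+M+b_r).\tag{10}
$$

*Step 2: the common partial sum is small.* Let $G_r=D(w_{0,r})XX^\top D(w_{0,r})$, so $\|G_r\|\le n$. Let $U$ be the set of $r\notin O_{k-1}$ with $\min_i|x_i^\top w_{0,r}|>\gamma\kappa$. By (E2) and $\mathcal H_{k-1}$, at most $3n\gamma m$ neurons lie outside $U$.

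A neuron in $U$ keeps its initial activation pattern through the end of round $k-1$, including all local steps. For such a neuron and $j\le k$,

$$
a_r\big(\sigma(Xw_{j,r})-\sigma(Xw_{0,r})\big)+G_rS_{j,r}/\sqrt m=0.
$$

For $r\notin U$, (9) and (10) bound the norm of the left side by $4nC_X(\Phi^*+M+b_r)/\sqrt m$. Sum over $r$, multiply by $\xi/\sqrt m$, and use (9) to replace $S_{j,r}$ by $\Phi_j$. This gives

$$
\Big\|e_j-e_0+\frac\xi m\sum_rG_r\Phi_j\Big\|\le2nM+4nC_X(3n\gamma\Phi^*+2M).
$$

Lemma 2 gives $\frac\xi m\sum_rG_r\succeq\frac{\lambda_0}2I$. Also $\|e_j-e_0\|\le2\Gamma=\lambda_0F\le M$, since $\lambda_0\le H_{11}\le1$. Taking the maximum over $j$,

$$
\tfrac12\lambda_0\Phi^*\le11nC_XM+12n^2C_X\gamma\,\Phi^*.
$$

The last coefficient is at most $\lambda_0/4$. Therefore $\Phi^*\le44nC_XM/\lambda_0$.

*Step 3: closing the induction.* By (10), there is $c\lesssim1$ with

$$
R_{k,r}\le c\,(\sqrt K\iota^2+b_r)/\sqrt m .
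$$

By (8), the first term is at most $\gamma\kappa/4$. Every $r\in O_k$ therefore satisfies $R_{k,r}\le2cb_r/\sqrt m$. Lemma 6 and (8) give

$$
\frac1m\sum_{r\in O_k}R_{k,r}^2\le\frac{4c^2pK^2F^2}{m^2}\lesssim\frac{\gamma^4}{C'^2}.
$$

For large $C'$ this is at most $v\gamma^3\kappa^2/(4q)$, which is $\mathcal H_k$.

**Proof of part (b).** By Lemma 1 and Markov's inequality, $\mathbb P_0(\mathcal E^c)\le e^{-10\iota}$ outside a set of initializations of probability at most $e^{-2\iota}\le\delta$. Fix an initialization with this property. It satisfies (E1), since $\mathbb P_0(\mathcal E)>0$.

The vectors $\frac1p\sum_l\tilde\zeta^l_j$ are then i.i.d. and centered, with covariance $\nu\kappa^2\hat\Sigma$. Since $\sum_{j<k}A^2(I-A)^{2j}=Q(I-(I-A)^{2k})$,

$$
\mathbb E_0\|g_k\|^2=\nu\kappa^2\operatorname{tr}\big[Q(I-(I-A)^{2k})\hat\Sigma\big].
$$

The matrix multiplying $\hat\Sigma$ lies between $(1-(1-\alpha)^{2k})Q$ and $Q$. Using (E1) and $B_\star\le s^2$, we obtain

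$$
\Big|\sqrt{\mathbb E_0\|g_k\|^2}-\sqrt{B_\star}\Big|\le(1-\alpha)^{2k}\sqrt{B_\star}+\omega s.
$$

For every choice of masks, (E1) and Cauchy–Schwarz give $\|g_k\|\le K\kappa\sqrt{2mn}$. By (3), $\omega\sqrt v\ge1/m$. Hence

$$
\sqrt{\mathbb E_0[\|g_k\|^2\mathbb I_{\mathcal E^c}]}\le K\kappa\sqrt{2mn}\,e^{-5\iota}\le\omega s.
$$

On $\mathcal E$, (6) gives $\|e_k-g_k\|\le2(1-\alpha/2)^k\sqrt{L_0}+49\omega Z\iota$. Combine these three bounds by the triangle inequality in $L^2(\mathbb P_0)$. Since $49\omega Z\iota+2\omega s\le\varepsilon s$, part (b) follows. ∎

## Appendix D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Condition on $\mathcal F_k$. Put $\sigma_r=\sigma(Xw_{k,r})$ and $V=\frac1m\sum_r\|\sigma_r\|^2$. The update of neuron $r$ is

$$
\Delta w_r=-\frac{\eta a_r}{\sqrt m}X^\top D(w_{k,r})\sum_lc^l_{k,r}e^l_{k,0}.
$$

Condition also on the mask vector of neuron $r$. If $m^l_{k,r}=1$, then $e^l_{k,0}$ has mean $e_k+(1-\xi)a_r\sigma_r/\sqrt m$ and total variance at most $vV$. Using $D(w)Xw=\sigma(Xw)$ and $y=0$,

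$$
\mathbb E\Big[\sum_r\langle w_{k,r},\Delta w_r\rangle\,\Big|\,\mathcal F_k\Big]=-\frac{\eta\theta}\xi(L_k+vV).
$$

Convexity of the squared norm and $m\ge1/\xi$ give

$$
\mathbb E\Big[\sum_r\|\Delta w_r\|^2\,\Big|\,\mathcal F_k\Big]\le\eta^2\Lambda\theta\Big(2L_k+\frac{2(1-\xi)^2V}m+vV\Big)\le\frac{\eta\theta}{2\xi}(2L_k+3vV).
$$

So $\mathbb E\sum_r\|w_{k,r}\|^2$ falls by at least $(\eta\theta/\xi)\mathbb EL_k$ in round $k$. It starts at $\kappa^2md$ and stays nonnegative, which proves the first claim.

For the second, $\mathbb EL_0\le\kappa^2n/2$, so $L_0\le2\kappa^2n$ with probability at least $3/4$. If the conclusion of Theorem 1(b) holds, then it holds together with this bound with probability at least $1/4$. Hence there is $k_0$, independent of $m$, such that $\mathbb EL_k\ge B_\star/16$ for $k_0\le k\le K$. The first claim gives

$$
K\le k_0+\frac{16\,\xi\kappa^2md}{\eta\theta B_\star}.\qquad∎
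$$

**Proof of Theorem 3.** Put $z_r=x_1^\top w_r/\sqrt m$ and $\bar\eta=\eta/m$. Call neuron $r$ *alive* if $z_r\ge0$. A neuron that is not alive never moves again. Let $\hat u=\sum_ra_rz_r$, summed over the selected living neurons. Each of these is updated by

$$
z_r\leftarrow z_r-\bar\eta a_r(\hat u-1).
$$

Let $V_k=\sum_r\sigma(z_r)^2$ at round $k$. Since $\bar\eta m\le1$,

$$
V_{k+1}\le V_k-2\bar\eta\hat u(\hat u-1)+\bar\eta(\hat u-1)^2=V_k+\bar\eta(1-\hat u^2).
$$

The conditional variance of $\hat u$ is $vV_k$, so $\mathbb EV_{k+1}\le(1-\bar\eta v)\mathbb EV_k+\bar\eta$. By Fatou's lemma, almost surely there is an integer $b$ with $V_k\le b^2$ infinitely often.

Call a state *reducible* if it has a living neuron with $a_r=-1$, or three living neurons with $a_r=1$. From a reducible state with $V_k\le b^2$, some mask sequence of length bounded in terms of $b$ and $\bar\eta$ kills a neuron:

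- If $a_r=-1$, select $r$ alone. Each such step lowers $z_r$ by at least $\bar\eta$ until it is negative.
- If neurons $1,2,3$ are positive and alive, select $1$ alone until $z_1\ge3/4$, and then $2$ alone until $z_2\ge3/4$. Each phase takes at most $\lceil\bar\eta^{-1}\log4\rceil$ steps. Now select exactly these three neurons, which lowers $z_3$ by at least $\bar\eta/2$. Repeat until a neuron dies.

For fixed $b$, these sequences have probability bounded below. At most $m$ deaths can occur, so the conditional Borel–Cantelli lemma shows that almost surely the state eventually stops being reducible.

From then on at most two neurons are alive, and they are positive. When one is selected, $\hat u\ge z_r$, so its new value $z_r'$ satisfies $z_r'-1\le(1-\bar\eta)(z_r-1)$. Each neuron is selected infinitely often, so $\limsup z_r\le1$. The output $\xi\sum_ra_r\sigma(z_r)$ therefore has limit superior at most $2\xi<1$, and $\liminf L_k\ge(1-2\xi)^2$. ∎
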